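\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hv}{\widehat{\mathbf{v}}}
\newcommand{\Lup}{L_{\mathrm{up}}^{\ast}}
\newcommand{\LV}{L_{\mathrm{V}}}
\newcommand{\LM}{L_{\mathrm{MDS}}}

\begin{document}
\title{When Is the MDS Property Enough for Coded Distributed Multi-Task Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

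\begin{abstract}
In the coded scheme of Cheng, Wang, Zhang and Wu for distributed multi-task learning (DMTL), all messages come from one maximum distance separable (MDS) matrix, chosen without regard to which worker stores which data batch. We ask for which placements this choice is really immaterial, and what load the MDS property guarantees for the others. Both answers involve the merging number $\tau$, the largest $t$ for which the workers can be united by repeatedly joining two groups with at least $t$ common batches. For placements of $N$ batches on which the uplink bound of Hu et al.\ is tight, we prove a dichotomy. Either the optimal uplink load $\Lup$ equals $N-\tau$ and every MDS matrix attains it, or there are Vandermonde matrices that fail at every load below $\lfloor\Lup\rfloor+1$, in every positive characteristic and for every subpacketization. The main step is a companion to the GM-MDS theorem: we determine all GM-MDS zero patterns whose determinant splits into linear factors. For an arbitrary placement on $K$ workers, with $s$ packets per local update, we show that the load guaranteed by the MDS property lies between $N-\tau-(K-2)/s$ and $N-\tau$. Within this interval, the answer can depend on whether a point-line configuration is realizable.
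\end{abstract}

\section{Introduction}
Distributed learning systems spread their data over many workers, and the traffic among these workers often limits how fast they train. When data batches are stored more than once, coding can turn the redundancy into a smaller communication load \cite{LMYA}. Hu et al.\ \cite{Hu1,Hu2} applied this idea to distributed multi-task learning (DMTL), where the global update is nonlinear and every worker must obtain all local updates through a central server. Their schemes are optimal for symmetric placements.

For heterogeneous placements, Cheng, Wang, Zhang and Wu \cite{CWZW} proposed a scheme with an attractive structure. One fixes a maximum distance separable (MDS) matrix $\bB$, which in their algorithm is a Vandermonde matrix. Each worker uploads the combinations of the rows of $\bB$ that involve only its own data. The server inverts the matrix $\bA$ of these combinations and broadcasts rows of $\bB$. Only the size of $\bB$ depends on the placement, and the invertibility of $\bA$ is argued from the MDS property and a combinatorial condition.

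In general these do not suffice. The worked example of \cite{CWZW} already fails when $\F_{32}$ is replaced by $\F_{16}$ (Section~\ref{sec:example}). This leads to our question. \emph{For which placements does every MDS matrix, or every Vandermonde matrix, attain the optimal load, and what load is guaranteed for the other placements?} The question matters whenever the matrix cannot be redrawn. It may be fixed before the placement is known, or it may be the demand matrix of a linearly separable computation \cite{WSJC}, as in \cite[Remark 3]{CWZW}.

Most earlier work uses other quantifiers. The optimal uplink load is the omniscience rate of \cite{CN,CZ,CW}, and Reed--Solomon codes were used for data exchange in \cite{YSZ,LG}. The GM-MDS theorem, conjectured in \cite{DSY} and proved in \cite{Lovett,YH}, tells us when \emph{some} Vandermonde matrix works for a given zero pattern. Higher-order MDS codes \cite{BGM,Roth} work for \emph{all} patterns with a bounded number of sets. It is known that MDS codes need not have this property, and that at constant rate it requires exponentially large fields \cite{BDG}.

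The closest work is that of Greaves and Syatriadi \cite{GS}. They found nested zero patterns for which any distinct evaluation points work, because the relevant determinant splits into linear factors. They also gave one example outside their families and suggested studying when such a splitting occurs. In the other direction, the non-emptiness of the hypertree divisors of Castravet and Tevelev \cite[Theorem 1.5]{CT} corresponds to our Lemma~\ref{lem:key} for matrices with exactly two more columns than rows. White and Whiteley \cite{WW} factored an analogous determinant for graphs with unstructured vectors on their edges.

Our contributions are the following.
\begin{itemize}
\item Among the placements for which the uplink bound used in \cite{CWZW} is tight, we determine those for which every Vandermonde matrix is optimal. A greedy merging test recognizes them, and for them every MDS matrix is optimal too. For all the others the worst case is bounded away from the optimum, however finely the updates are split (Theorem~\ref{th:main}).
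\item We determine all GM-MDS zero patterns whose determinant splits into linear factors, and we give the factors (Theorem~\ref{th:split}). This settles the problem suggested in \cite{GS} for patterns without repeated roots.
\item For every placement, we determine the load guaranteed by the MDS property to within $K-2$ packets, where $K$ is the number of workers (Theorem~\ref{th:mds}). Determining it exactly is at least as hard as deciding the realizability of point-line configurations (Theorem~\ref{th:plane}).
\end{itemize}

Section~\ref{sec:model} gives the model and the known results. Section~\ref{sec:main} contains our theorems, numerical values and examples. Section~\ref{sec:proof} proves the first two theorems, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

We write $[n]=\{1,\ldots,n\}$, and $\overline{\F}_p$ is the algebraic closure of $\F_p$. An $S\times M$ matrix is \emph{MDS} if any $S$ of its columns are independent. The \emph{Vandermonde matrix} with distinct \emph{nodes} $\alpha_1,\ldots,\alpha_M$ has $i$-th column $(1,\alpha_i,\ldots,\alpha_i^{S-1})^\top$.

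\section{Problem Formulations}\label{sec:model}
\subsection{The DMTL System and Its Downlink Matrix}
There are $K\ge2$ workers and $N$ batches. Worker $k$ stores the batches in $\cZ_k\subseteq[N]$ and computes a local update $\mathbf v_n\in\F_q^E$ for each $n\in\cZ_k$. Put $r_k=|\cZ_k|$, and put $\cZ_\cT=\bigcup_{k\in\cT}\cZ_k$ for $\cT\subseteq[K]$. We assume that $\cZ_{[K]}=[N]$ and that some $r_k<N$. Each worker sends a message to the server, the server broadcasts a message, and every worker must then recover $\mathbf v_1,\ldots,\mathbf v_N$. Loads are message lengths divided by $E$. The optimal total uplink load is denoted by $\Lup$.

Split each update into $s$ packets and put $M=sN$. The packets of $\mathbf v_n$ have the indices $n+jN$ for $0\le j<s$, and $\hv$ is the column of all packets. Since all maps act symbol by symbol, we treat a packet as one field element. Let $\cQ_k\subseteq[M]$ index the packets of worker $k$, and let $\cP_k=[M]\setminus\cQ_k$.

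Let $\bB$ be an $S\times M$ MDS matrix with $1\le S\le M$, and let $\bB_k$ consist of its columns in $\cP_k$. Worker $k$ can compute $\mathbf a\bB\hv$ exactly when $\mathbf a$ lies in
\[
\cA_k=\{\mathbf a\in\F_q^S:\ \mathbf a\bB_k=\mathbf 0\}.
\]
We call $\bB$ \emph{valid} if every worker can recover $\hv$ from its own packets and the values $\mathbf a\bB\hv$ with $\mathbf a\in\cA_1\cup\cdots\cup\cA_K$. Thus no downlink strategy can rescue an invalid matrix. Validity depends only on the row space of $\bB$, and it is unchanged by field extension.

If $\bB$ is valid, the spaces $\cA_k$ span $\F_q^S$ by Lemma~\ref{lem:tuple} below. The workers upload a basis, at uplink load $S/s$, and the server obtains $\bB\hv$. For a Vandermonde matrix, broadcasting the first $s(N-\min_kr_k)$ entries then gives the optimal downlink load $N-\min_kr_k$, as in \cite{CWZW}.

We define the \emph{guaranteed loads} by
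\begin{align*}
\LM(s)&=\min\{S/s:\ \text{every $S\times sN$ MDS matrix over every finite field is valid}\},\\
\LV(s)&=\min\{S/s:\ \text{every $S\times sN$ Vandermonde matrix over every finite field is valid}\}.
\end{align*}
Clearly $\Lup\le\LV(s)\le\LM(s)$.

\subsection{Existing Results}
Throughout, $\Pi$ ranges over the partitions of $[K]$ into at least two groups.

\begin{lemma}[Optimal load \cite{CN,CZ,CW}]\label{lem:opt}
We have $\Lup=N-\sigma$, where
\begin{equation}\label{eq:sigma}
\sigma=\min_\Pi\frac{\sum_{\cG\in\Pi}|\cZ_\cG|-N}{|\Pi|-1}.
\end{equation}
\end{lemma}

Separating one worker from the rest shows that $\sigma\le\min_kr_k$. The partition into singletons shows that $\sigma\le\sigma_0$, where $\sigma_0=(\sum_kr_k-N)/(K-1)$. The resulting inequality $\Lup\ge N-\sigma_0$ is the bound of \cite{Hu1} used in \cite{CWZW}. It is tight exactly under the following condition.
\begin{center}
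\textbf{Condition 1$^+$:}\quad $|\cZ_\cT|-\sigma_0\ \ge\ \sum_{k\in\cT}(r_k-\sigma_0)$\quad for every nonempty $\cT\subseteq[K]$.
\end{center}
Indeed, the difference of the two sides is zero for singletons and for $[K]$, and its sum over the groups of $\Pi$ is $\sum_{\cG\in\Pi}|\cZ_\cG|-N-(|\Pi|-1)\sigma_0$.

We also need Lovett's form of the GM-MDS theorem, in which one root may be repeated. For vectors of nonnegative integers, $|u|$ is the sum of the entries and $\bigwedge$ is the entrywise minimum.

\begin{lemma}[{\cite[Theorem 1.7]{Lovett}}]\label{lem:lovett}
Let $u_1,\ldots,u_K\in\{0,1\}^{m-1}\times\mathbb Z_{\ge0}$, and suppose that $d_k=S-|u_k|\ge1$ for all $k$. Suppose also that $\sum_{k\in\cT}d_k+|\bigwedge_{k\in\cT}u_k|\le S$ for every nonempty $\cT\subseteq[K]$. Then, for any field $\F$ and indeterminates $\alpha_1,\ldots,\alpha_m$, the polynomials
\[
x^e\prod_{i\in[m]}(x-\alpha_i)^{u_k(i)},\qquad k\in[K],\ 0\le e<d_k,
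\]
are linearly independent over $\F(\alpha_1,\ldots,\alpha_m)$.
\end{lemma}
The statement in \cite{Lovett} is for finite fields. It extends to all fields because the polynomials have integer coefficients.

\begin{remark}[Relation to \cite{CWZW}]
That paper takes $s=K-1$ and $S=s(N-\sigma_0)$. Its Condition 1 is Condition 1$^+$ for the sets $\cT=[k]$ only, which is too weak. For example, $\cZ_1=\{1\}$, $\cZ_2=\cZ_3=\{2\}$ satisfies it, but $\Lup=2$ and $N-\sigma_0=3/2$. That paper also uses ``MDS'' to mean that all square submatrices are invertible. Over a large enough extension field, row operations bring any MDS matrix into this form, so $\LM(s)$ is the same under both definitions.
\end{remark}

\section{Main Results}\label{sec:main}
\subsection{Optimality Results}
Define the \emph{merging number} of a placement by
\begin{equation}\label{eq:tau}
\tau=\min_\Pi\ \max_{\cG\ne\cG'\in\Pi}|\cZ_\cG\cap\cZ_{\cG'}|.
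\end{equation}
It can be computed greedily. Fix $t$, start from single workers, and keep joining any two groups that have at least $t$ batches in common. If $\tau\ge t$, the process cannot stop before one group remains. If $\tau<t$, every group it creates lies inside a group of a minimizing partition in \eqref{eq:tau}, so it never reaches $[K]$.

Moreover $\tau\le\sigma$. Indeed, starting from any $\Pi$, we can make $|\Pi|-1$ joins that each reduce $\sum_\cG|\cZ_\cG|$ by at least $\tau$, and the final value of this sum is $N$.

\begin{theorem}[Dichotomy]\label{th:main}
Suppose that the placement satisfies Condition 1$^+$, and let $s\ge1$.
\begin{enumerate}
\item[(a)] If $\tau=\sigma$, then every $s\Lup\times sN$ MDS matrix is valid. Hence $\LV(s)=\LM(s)=\Lup$.
\item[(b)] If $\tau<\sigma$, then for every prime $p$ there are $sN$ distinct nodes, in some finite field of characteristic $p$, whose Vandermonde matrix is invalid for every $S<s(\lfloor\Lup\rfloor+1)$. Hence $\LV(s)\ge\lfloor\Lup\rfloor+1$.
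\end{enumerate}
\end{theorem}

The proof rests on a statement about polynomials. A \emph{pattern with $S$ rows} is a list of sets $\cP_1,\ldots,\cP_K\subseteq[M]$ such that the numbers $d_k=S-|\cP_k|$ are nonnegative, $\sum_kd_k=S$, and
\begin{equation}\label{eq:delta}
\delta(\cT):=S-\sum_{k\in\cT}d_k-\Big|\bigcap_{k\in\cT}\cP_k\Big|\ \ge\ 0\qquad\text{for every nonempty }\cT\subseteq[K].
\end{equation}
When all $d_k=1$, this is the usual GM-MDS condition. Put $f_k=\prod_{i\in\cP_k}(x-\alpha_i)$. Let $D(\alpha_1,\ldots,\alpha_M)$ be the determinant of the $S\times S$ coefficient matrix of the polynomials
\begin{equation}\label{eq:rows}
x^ef_k,\qquad k\in[K],\ 0\le e<d_k.
\end{equation}
By Lemma~\ref{lem:lovett}, applied to the sets with $d_k\ge1$, the polynomial $D$ is nonzero over every field.

Under Condition 1$^+$, if $S=s\Lup$ is an integer, the sets $\cP_k$ of Section~\ref{sec:model} form a pattern with $d_k=s(r_k-\sigma)$. For a Vandermonde matrix, the polynomials $x^ef_k$ with $e<d_k$ are a basis of $\cA_k$, so $D$ is the determinant of the matrix $\bA$ of \cite{CWZW}.

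A \emph{merge} replaces two members $\cP,\cP'$ of a pattern that satisfy $|\cP\cup\cP'|=S$ by the single set $\cP\cap\cP'$. A pattern is \emph{mergeable} if some sequence of merges reduces it to one set.

\begin{theorem}[Splitting of GM-MDS determinants]\label{th:split}
For a pattern with $S$ rows and an algebraically closed field $\F$, the following are equivalent.
\begin{enumerate}
\item[(a)] $D$ is nonzero at every point of $\F^M$ with distinct coordinates.
\item[(b)] $D$ is a product of polynomials of degree at most one over $\F$.
\item[(c)] The pattern is mergeable.
\end{enumerate}
In this case, for any sequence of merges ending in one set,
\begin{equation}\label{eq:product}
D=\pm\prod_{\text{merges }(\cP,\cP')}\ \prod_{i\in\cP\setminus\cP'}\ \prod_{j\in\cP'\setminus\cP}(\alpha_i-\alpha_j).
\end{equation}
\end{theorem}

In the patterns of \cite[Theorem 2.5]{GS}, the sets are absorbed one at a time. The further example \cite[Example 3]{GS} merges two pairs and then merges the two results.

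\begin{remark}[Key idea]
The difficulty is to find a zero of $D$ with \emph{distinct} coordinates when no counting argument forces one. For a minimal pattern that admits no merge, we look at the nodes of one worker. The determinant survives when any two of them are made equal, but it vanishes when all of them are. A product of differences cannot behave in this way.

Since $D\ne0$, random nodes in $\F_q$ fail with probability only $O(1/q)$ for a fixed pattern. So Theorem~\ref{th:main}(b) does not say that $\bA$ is usually singular. It says that the nodes must be checked against the placement.
\end{remark}

The next two results need no condition on the placement.

\begin{theorem}[Load guaranteed by the MDS property]\label{th:mds}
Consider any placement and any $s\ge1$. If $S\ge s(N-\tau)$, every $S\times sN$ MDS matrix is valid. If $1\le S\le s(N-\tau)-(K-1)$, there is an invalid $S\times sN$ MDS matrix over every field $\F_q$ with $q>\binom{sN-1}{S}$. Hence
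\[
N-\tau-\frac{K-2}{s}\ \le\ \LM(s)\ \le\ N-\tau.
\]
\end{theorem}

\begin{corollary}\label{cor}
For any placement and any $s\ge K-1$, we have $\LM(s)=\Lup$ if and only if $\tau=\sigma$.
\end{corollary}

A \emph{linear space} is a set of $K$ points with $N\ge2$ subsets, called lines, such that each line has at least two points and any two points lie on exactly one line. It is \emph{realizable} over $\F$ if its points can be mapped injectively into the projective plane over $\F$ so that three images are collinear exactly when the three points share a line. Taking points as workers and lines as batches gives a placement with $\tau=1$.

\begin{theorem}[The remaining gap]\label{th:plane}
Consider the placement of a linear space, a prime $p$, and $s\ge1$.
\begin{enumerate}
\item[(a)] If the space is realizable over $\overline{\F}_p$, then for every $S<s(N-1)$ some $S\times sN$ Vandermonde matrix over $\overline{\F}_p$ is invalid.
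\item[(b)] Otherwise, for $S=s(N-1)-1$, every $S\times sN$ MDS matrix over $\overline{\F}_p$ is valid.
\end{enumerate}
\end{theorem}

\begin{remark}[The hypotheses are needed]
The non-Pappus configuration, completed by two-point lines, is realizable over no field. For it, $\LM(s)<N-\tau$, so the upper bound in Theorem~\ref{th:mds} is not always attained.

Now add a worker that stores two lines through a common point. Then $\tau=1$ and $\sigma\le2$. By Lemma~\ref{lem:tuple}(c), every MDS matrix with $s=1$ and $S=N-2$ remains valid, since the codeword of the new worker is determined by two coordinates. Thus $\LM(1)=\Lup=N-2$ although $\tau<\sigma$. So Condition 1$^+$ cannot be dropped from Theorem~\ref{th:main}, and the hypothesis on $s$ cannot be dropped from Corollary~\ref{cor}.
\end{remark}

\subsection{Numerical Results}
Table~\ref{tab} evaluates \eqref{eq:sigma} and \eqref{eq:tau} for the ten placements of \cite[Table I]{CWZW}, where $K=4$ and $N=6$. The first three rows have $\tau=\sigma$, although the first and third violate Condition 1$^+$. The last seven satisfy Condition 1$^+$ and have $N-\tau=\lfloor\Lup\rfloor+1$. In every row, Theorems~\ref{th:main} and~\ref{th:mds} therefore give the guaranteed loads exactly, for all $s$.

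\begin{table}[ht]
\centering
\caption{Optimal and guaranteed uplink loads}\label{tab}
\begin{tabular}{cccc|ccc}
\hline
$\cZ_1$&$\cZ_2$&$\cZ_3$&$\cZ_4$&$N-\sigma_0$&$\Lup$&$\LV(s)=\LM(s)$\\\hline
1,2&1,4&2,6&3,5&16/3&6&6\\
1,2,3&1,4&2,6&3,5&5&5&5\\
1,2,3&1,4,5&2,6&3,5&14/3&5&5\\
1,2,3&1,4,5&2,4,6&3,5&13/3&13/3&5\\
1,2,3&1,4,5&2,4,6&3,5,6&4&4&5\\
1,2,3&1,4,5&1,2,4,6&3,5,6&11/3&11/3&4\\
1,2,3&1,4,5&1,2,4,6&2,3,5,6&10/3&10/3&4\\
1,2,3&1,3,4,5&1,2,4,6&2,3,5,6&3&3&4\\
1,2,3,4&1,3,4,5&1,2,4,6&2,3,5,6&8/3&8/3&3\\
1,2,3,4&1,3,4,5&1,2,4,5,6&2,3,5,6&7/3&7/3&3\\\hline
\end{tabular}
\end{table}

The loss can be much larger. Give one batch to every set of $t$ workers, where $2\le t<K$, so that $N=\binom Kt$. Condition 1$^+$ holds because $|\cZ_\cT|=N-\binom{K-|\cT|}{t}$ is concave in $|\cT|$. Here $\sigma=N(t-1)/(K-1)$, while $\tau=\binom{K-2}{t-2}=(t/K)\sigma$. As $s$ grows, the MDS property guarantees only a fraction $t/K$ of the possible saving. For $t=2$, Theorem~\ref{th:plane}(a) gives $\LV(s)=N-1$, whereas $\Lup=N-K/2$.

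\subsection{Examples for Theorem \ref{th:main}}\label{sec:example}
The example of \cite{CWZW} has
\[
\cZ_1=\{1,3,4\},\quad\cZ_2=\{1,2,5\},\quad\cZ_3=\{2,4\},\quad\cZ_4=\{3,5\},
\]
with $s=3$, $S=10$, $(d_1,\ldots,d_4)=(4,4,1,1)$ and $\alpha_i=w^i$. It satisfies Condition 1$^+$, and $\tau=1<\sigma=5/3$. Let $w$ be a primitive element of $\F_{16}$, a field allowed by \cite[Algorithm 1]{CWZW}. The nodes of batch $n$ are then the roots of $x^3-w^{3n}$. The six polynomials
\[
f_1,\quad x^3f_1,\quad f_2,\quad x^3f_2,\quad f_3,\quad f_4
\]
all lie in the span of $1,x^3,x^6,x^9$. So the $10\times10$ matrix $\bA$ has rank at most $8$.

Enlarging the field does not always repair the choice $\alpha_i=w^i$. Take $\cZ_1=\{2,3,4\}$, $\cZ_2=\{1,3,5\}$ and $\cZ_3=\{1,2,4,5\}$. Condition 1$^+$ holds with $\sigma=5/2$. For $s=2$ and $S=5$,
\[
\cP_1=\{1,5,6,10\},\qquad\cP_2=\{2,4,7,9\},\qquad\cP_3=\{3,8\}.
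\]
Each set is invariant under $i\mapsto11-i$. With $y=x+w^{11}/x$, the four polynomials $f_1$, $f_2$, $xf_3$ and $(x^2+w^{11})f_3$ lie in the span of $x^2,x^2y,x^2y^2$. Hence $\bA$ is singular for every $w$ in every field.

\section{Proof of Theorems \ref{th:main} and \ref{th:split}}\label{sec:proof}
We first describe validity through the kernel of $\bB$. We then prove Theorem~\ref{th:split} and deduce Theorem~\ref{th:main}.

\subsection{The Kernel of the Downlink Matrix}
Let $\cC=\ker\bB$. It is an MDS code of length $M$ and dimension $\kappa=M-S$, so a nonzero codeword has fewer than $\kappa$ zeros. Call $(\bc_1,\ldots,\bc_K)\in\cC^K$ \emph{compatible} if $\bc_k$ and $\bc_l$ agree on $\cQ_k\cap\cQ_l$ for all $k,l$. Call it \emph{constant} if $\bc_1=\cdots=\bc_K$.

\begin{lemma}\label{lem:tuple}
For an MDS matrix $\bB$ over a field $\F$, the following are equivalent.
\begin{enumerate}
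\item[(a)] $\bB$ is valid.
\item[(b)] $\cA_1+\cdots+\cA_K=\F^S$, and $|\cP_k|\le S$ for all $k$.
\item[(c)] Every compatible tuple is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (b). Every worker obtains $\bB\hv$, and every $\bB_k$ has full column rank. This gives (a).

Assume (a), and take a compatible tuple. There is a vector $\mathbf y$ that agrees with $\bc_k$ on $\cQ_k$ for all $k$. The vector $\be_k=\mathbf y-\bc_k$ is supported on $\cP_k$, and $\bB\be_k$ does not depend on $k$. So $\mathbf a\bB\be_j=\mathbf a\bB\be_k=0$ for all $j,k$ and all $\mathbf a\in\cA_k$. Worker $j$ therefore cannot distinguish $\hv=\be_j$ from $\hv=\mathbf0$. Hence $\be_j=\mathbf0$ for every $j$, which gives (c).

Assume (c). If $|\cP_k|>S$, some nonzero codeword vanishes on $\cQ_k$. Giving it to worker $k$, and $\mathbf0$ to the others, contradicts (c). Next, let $\mathbf z$ be a column vector annihilated by every $\cA_k$. For each $k$ we can write $\mathbf z=\bB\be_k$ with $\be_k$ supported on $\cP_k$. The tuple $(\be_1-\be_k)_{k\in[K]}$ is compatible, so all $\be_k$ are equal. They are supported on $\bigcap_k\cP_k=\emptyset$, and hence $\mathbf z=\mathbf0$. This gives (b).
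\end{proof}

The kernel of a Vandermonde matrix consists of the vectors $(\theta_ic(\alpha_i))_{i\in[M]}$ with $\deg c<\kappa$, where $\theta_i=\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1}$. So a Vandermonde matrix is invalid if and only if there are polynomials $c_1,\ldots,c_K$ of degree less than $\kappa$, not all equal, with
\begin{equation}\label{eq:agree}
c_k(\alpha_i)=c_l(\alpha_i)\qquad\text{whenever } i\in\cQ_k\cap\cQ_l.
\end{equation}

\begin{lemma}\label{lem:upper}
For any placement, every MDS matrix with $S\ge s(N-\tau)$ is valid.
\end{lemma}
\begin{proof}
Suppose that a compatible tuple is not constant, and group the workers by their codeword. By \eqref{eq:tau}, two groups share at least $\tau$ batches. Their codewords are distinct but agree in at least $s\tau\ge\kappa$ positions, which is impossible.
\end{proof}

\subsection{Minimal Patterns Without a Merge}
In any pattern, $\delta(\{k\})=0$ and $\delta([K])=0$. For $k\ne l$, the definition gives
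\begin{equation}\label{eq:pair}
\delta(\{k,l\})=|\cP_k\cup\cP_l|-S=|\cP_l\setminus\cP_k|-d_k.
\end{equation}
So $\cP_k$ and $\cP_l$ can be merged exactly when $\delta(\{k,l\})=0$.

\begin{lemma}\label{lem:key}
Suppose that a pattern has $K\ge3$ sets, and that $\delta(\cT)\ge1$ whenever $2\le|\cT|\le K-1$. Then, over any algebraically closed field, $D$ vanishes at a point with distinct coordinates.
\end{lemma}
\begin{proof}
For each $k$ we have $d_k\ge\delta([K]\setminus\{k\})\ge1$. Put $\cQ=[M]\setminus\cP_1$.

\emph{Step 1: for distinct $i,j\in\cQ$, the difference $\alpha_i-\alpha_j$ does not divide $D$.} We identify two variables, as in the proof of \cite[Lemma 2.5]{Lovett}. Let $u_k$ be the indicator vector of $\cP_k$, with coordinates $i$ and $j$ replaced by one last coordinate holding their sum. Then $|u_k|=|\cP_k|$. For numbers $a_k,b_k\in\{0,1\}$ we have $\min_k(a_k+b_k)\le\min_ka_k+\min_kb_k+1$. Therefore
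\[
\Big|\bigwedge_{k\in\cT}u_k\Big|\le\Big|\bigcap_{k\in\cT}\cP_k\Big|+1.
\]
If $2\le|\cT|\le K-1$, the extra $1$ is absorbed by $\delta(\cT)\ge1$. If $|\cT|=1$, it is not needed. If $\cT=[K]$, it is not needed either, because the last coordinate of $u_1$ is zero. So Lemma~\ref{lem:lovett} applies, and $D$ remains a nonzero polynomial after the substitution $\alpha_i=\alpha_j$.

\emph{Step 2: $D$ vanishes whenever all $\alpha_i$ with $i\in\cQ$ take a common value $\beta$.} Let $l\ne1$. Since $K\ge3$, we have $\delta(\{1,l\})\ge1$. By \eqref{eq:pair}, $|\cP_l\cap\cQ|\ge d_1+1$, so $(x-\beta)^{d_1+1}$ divides $f_l$. The multiples of $(x-\beta)^{d_1+1}$ of degree less than $S$ form a space of dimension $S-d_1-1$. This space contains the $S-d_1$ polynomials in \eqref{eq:rows} with $k\ne1$, which are therefore dependent.

\emph{Step 3.} Suppose that $D$ has no zero with distinct coordinates. By the Nullstellensatz, $D$ divides a power of $\prod_{i<j}(\alpha_i-\alpha_j)$. So $D$ is a nonzero constant times a product of differences. By Step 1, each of these differences involves an index in $\cP_1$. Give the nodes in $\cP_1$ distinct values, and give all nodes in $\cQ$ one further value $\beta$. No factor of $D$ vanishes at this point, contrary to Step 2.
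\end{proof}

\subsection{Proof of Theorem \ref{th:split}}
Consider a merge of $\cP_k$ and $\cP_l$. The new set has $S-|\cP_k\cap\cP_l|=d_k+d_l$. The new list is again a pattern, because its inequalities \eqref{eq:delta} are among the old ones. Let $D'$ be its determinant.

Write $f_k=hg_k$ and $f_l=hg_l$, where $h=\prod_{i\in\cP_k\cap\cP_l}(x-\alpha_i)$. By \eqref{eq:pair}, $\deg g_k=d_l$ and $\deg g_l=d_k$. The rows \eqref{eq:rows} that belong to $k$ and $l$ are thus obtained from the rows $x^eh$, $0\le e<d_k+d_l$, by multiplication with the Sylvester matrix of $g_k$ and $g_l$. Its determinant is their resultant, so
\begin{equation}\label{eq:step}
D=\pm D'\prod_{i\in\cP_k\setminus\cP_l}\ \prod_{j\in\cP_l\setminus\cP_k}(\alpha_i-\alpha_j).
\end{equation}
A pattern with one set has $\cP_1=\emptyset$ and determinant $\pm1$. Hence (c) implies \eqref{eq:product}, and with it (a) and (b).

Now suppose that (c) fails, and merge for as long as possible. By \eqref{eq:step}, it suffices to show that (a) fails for the resulting pattern. So assume that $K\ge2$ and that $\delta\ge1$ on all pairs. Since $\delta([K])=0$, there is an inclusion-minimal $\cT$ with $|\cT|\ge2$ and $\delta(\cT)=0$. Necessarily $|\cT|\ge3$.

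Put $\mathcal R=\bigcap_{k\in\cT}\cP_k$. The sets $\cP_k\setminus\mathcal R$ with $k\in\cT$ form a pattern with $S-|\mathcal R|$ rows, and it has the same values of $d_k$ and $\delta$. By minimality, Lemma~\ref{lem:key} applies to it. So its polynomials are dependent for some distinct $\alpha_1,\ldots,\alpha_M$. Multiplying the dependence by $\prod_{i\in\mathcal R}(x-\alpha_i)$ gives a dependence among the polynomials \eqref{eq:rows}. Thus (a) fails.

Finally, (b) implies (a) by the following lemma, which is proved in Appendix~\ref{app:linear}.\hfill$\square$

\begin{lemma}\label{lem:linear}
If $D$ is a product of polynomials of degree at most one, then each nonconstant factor is a scalar multiple of some $\alpha_i-\alpha_j$.
\end{lemma}

\subsection{From Batches to Packets}
A \emph{$t$-obstruction} over $\F$ consists of distinct $\beta_1,\ldots,\beta_N\in\F$ and polynomials $c_1,\ldots,c_K$ of degree less than $t$, not all equal, such that $c_k(\beta_n)=c_l(\beta_n)$ whenever $n\in\cZ_k\cap\cZ_l$.

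\begin{lemma}\label{lem:count}
For any placement and any integer $t>\sigma$, there is a $t$-obstruction over $\overline{\F}_p$.
\end{lemma}
\begin{proof}
Take any distinct $\beta_n$ and a partition $\Pi$ attaining \eqref{eq:sigma}. Use one polynomial for each group, and let one of them be zero. This leaves $t(|\Pi|-1)$ unknown coefficients. A batch held by $m$ groups imposes $m-1$ homogeneous linear equations. The total number of equations is $\sum_{\cG\in\Pi}|\cZ_\cG|-N=\sigma(|\Pi|-1)$, so there is a nonzero solution.
\end{proof}

The next lemma uses composition with a polynomial, a standard device for building Reed--Solomon codewords with many agreements.

\begin{lemma}\label{lem:lift}
Suppose that there is a $t$-obstruction over $\overline{\F}_p$, and let $s\ge1$. Then there are $sN$ distinct nodes, in a finite field of characteristic $p$, whose Vandermonde matrix is invalid for every $S<s(N-t+1)$.
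\end{lemma}
\begin{proof}
If $p\nmid s$, let $\phi=x^s+\gamma$ with $\gamma\notin\{\beta_1,\ldots,\beta_N\}$. If $p\mid s$, let $\phi=x^s+x$. In both cases each $\phi-\beta_n$ has $s$ distinct roots in $\overline{\F}_p$. Assign them to the packets of batch $n$. The $sN$ nodes are distinct and lie in a finite subfield. The polynomials $c_k\circ\phi$ are not all equal, satisfy \eqref{eq:agree}, and have degree at most $s(t-1)<sN-S=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (a) follows from Lemmas~\ref{lem:opt} and~\ref{lem:upper}. For part (b), put $t=\lceil\sigma\rceil$, so that $N-t+1=\lfloor\Lup\rfloor+1$. By Lemma~\ref{lem:lift}, it suffices to find a $t$-obstruction. If $\sigma$ is not an integer, Lemma~\ref{lem:count} gives one.

Suppose that $\sigma$ is an integer. By Condition 1$^+$, the sets $[N]\setminus\cZ_k$ form a pattern with $N-\sigma$ rows. Merging the sets $[N]\setminus\cZ_\cG$ and $[N]\setminus\cZ_{\cG'}$ amounts to joining two groups with $\sigma$ common batches. Since $\tau<\sigma$, the pattern is not mergeable. By Theorem~\ref{th:split}, its determinant vanishes at some distinct $\beta_1,\ldots,\beta_N\in\overline{\F}_p$. By Lemma~\ref{lem:tuple}(b), the $(N-\sigma)\times N$ Vandermonde matrix with these nodes is invalid for $s=1$. Then \eqref{eq:agree} gives a $\sigma$-obstruction.
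\end{proof}

\section{Conclusion}\label{sec:conclusion}
Up to $K-2$ packets, the MDS property guarantees exactly the saving obtained by joining groups of workers two at a time. Under Condition 1$^+$, restricting to Vandermonde matrices does not enlarge the class of placements for which the optimum is guaranteed. Three questions remain open here. We do not determine $\LV(s)$ for all placements. When $\Lup$ is an integer, Theorem~\ref{th:main}(b) does not control the degree of the field over $\F_p$. We also do not know whether the determinant in Lemma~\ref{lem:key} is irreducible once its factors $\alpha_i-\alpha_j$ are removed.

\appendices
\section{Proof of Lemma \ref{lem:linear}}\label{app:linear}
We use three properties of $D$. First, the coefficient of $x^j$ in $x^ef_k$ is zero or homogeneous of degree $e+|\cP_k|-j$, so $D$ is homogeneous. Second, the substitution $x\mapsto x-z$ has determinant one on the polynomials of degree below any given bound, so
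\[
D(\alpha_1+z,\ldots,\alpha_M+z)=D(\alpha_1,\ldots,\alpha_M).
\]
Third, reversing the order of the coefficients in \eqref{eq:rows} gives
\begin{equation}\label{eq:inverse}
D(\alpha_1^{-1},\ldots,\alpha_M^{-1})=\pm D(\alpha_1,\ldots,\alpha_M)\prod_{k\in[K]}\prod_{i\in\cP_k}\alpha_i^{-d_k}.
\end{equation}

Let $\ell$ be a factor of degree one. By homogeneity, $\ell=\sum_{i\in J}\lambda_i\alpha_i$ for some set $J$ and nonzero $\lambda_i$. By the second property, $\ell+z\sum_i\lambda_i$ divides $D$, which does not involve $z$. Hence $\sum_i\lambda_i=0$. So $|J|\ge2$, and the claim holds if $|J|=2$.

Suppose that $|J|\ge3$. By \eqref{eq:inverse}, the polynomial $\tilde\ell=\sum_{i\in J}\lambda_i\prod_{j\in J\setminus\{i\}}\alpha_j$ divides a monomial times $D$. Up to a unit of the Laurent polynomial ring, $\tilde\ell$ is the image of the irreducible element $\ell$ under the automorphism $\alpha_i\mapsto\alpha_i^{-1}$. No variable divides $\tilde\ell$, so it is also irreducible as a polynomial. Its degree is $|J|-1\ge2$, which contradicts unique factorization.\hfill$\square$

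\section{Proof of Theorem \ref{th:mds} and Corollary \ref{cor}}
The first assertion of the theorem is Lemma~\ref{lem:upper}. For the second we use Rado's theorem \cite{Rado}: subspaces $W_i$, $i\in J$, of a finite-dimensional vector space have linearly independent representatives if and only if $\dim\sum_{i\in I}W_i\ge|I|$ for every $I\subseteq J$.

By assumption, $\kappa=M-S\ge s\tau+K-1$. Let $\cG_1,\ldots,\cG_m$ be a partition attaining \eqref{eq:tau}. For each packet $i$, let $H_i\subseteq[m]$ index the groups that hold it. Since $m-1\le\kappa$, we can choose affinely independent row vectors $\mathbf m_1,\ldots,\mathbf m_m\in\F_q^\kappa$. Put
\[
U_i=\Big\{\sum_{a\in H_i}\lambda_a\mathbf m_a:\ \sum_{a\in H_i}\lambda_a=0\Big\},\qquad W_i=U_i^\perp.
\]
For nonempty $I\subseteq[M]$, put $H_I=\bigcap_{i\in I}H_i$. By affine independence, $\bigcap_{i\in I}U_i$ has dimension $\max\{|H_I|-1,0\}$. Hence
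\begin{equation}\label{eq:rado}
\dim\sum_{i\in I}W_i=\kappa-\max\{|H_I|-1,0\}.
\end{equation}

We claim that \eqref{eq:rado} is at least $|I|$ whenever $|I|\le\kappa$. This is clear if $|H_I|\le1$. Otherwise two groups hold all packets in $I$, so $|I|\le s\tau\le\kappa-(K-1)\le\kappa-(|H_I|-1)$.

Form a $\kappa\times M$ matrix $\mathbf G$ whose $i$-th column is a combination of a basis of $W_i$, with independent indeterminates as coefficients. By the claim and Rado's theorem, each $\kappa\times\kappa$ minor is a nonzero polynomial. The product of these minors has degree at most $\binom{M-1}{\kappa-1}=\binom{M-1}{S}<q$ in each indeterminate. So some substitution from $\F_q$ makes $\mathbf G$ an MDS matrix.

Let $\bB$ be a parity-check matrix of the code generated by $\mathbf G$. It is an $S\times M$ MDS matrix. Give every worker in $\cG_a$ the codeword $\mathbf m_a\mathbf G$. Different groups receive different codewords, since $\mathbf G$ has rank $\kappa$. If $a,b\in H_i$, then $\mathbf m_a-\mathbf m_b\in U_i$, so the two codewords agree in position $i$. The tuple is compatible and not constant, and $\bB$ is invalid by Lemma~\ref{lem:tuple}. This proves Theorem~\ref{th:mds}.

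For Corollary~\ref{cor}, the case $\tau=\sigma$ follows from Lemma~\ref{lem:upper}. If $\sigma$ is not an integer, Lemmas~\ref{lem:count} and~\ref{lem:lift} give $\LM(s)\ge N-\lfloor\sigma\rfloor>\Lup$. If $\sigma$ is an integer larger than $\tau$, then Theorem~\ref{th:mds} and $s\ge K-1$ give $\LM(s)>N-\tau-1\ge\Lup$.\hfill$\square$

\section{Proof of Theorem \ref{th:plane}}
Write $\F=\overline{\F}_p$.

(a) Take a realization. Choose a line at infinity that avoids its points and all pairwise intersections of its $N$ lines. In suitable affine coordinates, these lines have distinct finite slopes $\beta_1,\ldots,\beta_N$. If point $k$ has coordinates $(a_k,b_k)$, put $c_k(x)=b_k-a_kx$. Two points on line $n$ give the same value at $\beta_n$. This is a $2$-obstruction, and Lemma~\ref{lem:lift} applies.

(b) Suppose that an MDS matrix with $\kappa=s+1$ is invalid, and take a compatible tuple that is not constant. We construct a realization.

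The codewords that vanish on the $s$ packets of batch $n$ form a one-dimensional space $\F\mathbf u_n$. These spaces are distinct, because a nonzero codeword cannot have $2s\ge\kappa$ zeros. Compatibility means that $\bc_k-\bc_l\in\F\mathbf u_n$ whenever $k$ and $l$ lie on line $n$.

Suppose that $\bc_k=\bc_l$ for two distinct points on line $n$. A point $j$ off this line is joined to $k$ and to $l$ by different lines $n'$ and $n''$. So $\bc_j-\bc_k\in\F\mathbf u_{n'}\cap\F\mathbf u_{n''}=\{\mathbf0\}$. Such a point $j$ exists, and the same argument for the pair $j,k$ covers the remaining points of line $n$. The tuple would then be constant. Hence the $\bc_k$ are distinct.

Points on a common line have collinear images in the affine space $\cC$. If $j,k,l$ are not on a common line, then $\bc_k-\bc_j$ and $\bc_l-\bc_j$ are nonzero multiples of independent vectors, so the three images are not collinear. Since $\F$ is infinite, some linear map $\cC\to\F^2$ keeps the $\bc_k$ distinct and keeps all these triples non-collinear. This is a realization.\hfill$\square$

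\end{document}
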